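# BEST-ARM IDENTIFICATION IN FACTORED MULTI-AGENT BANDITS FROM THE TEAM REWARD ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factored Multi-Agent Multi-Armed Bandits (MAMABs) describe teams of $N$ agents, with $K$ actions each, whose mean reward is a sum of local terms. Junction-Tree (JT) methods for instance-optimal Best-Arm Identification (BAI) require every local reward to be observed. We study the problem when only the team reward is observed. For fixed $K$ and fixed induced width, we show that the sample complexity at confidence $1-\delta$ is, up to logarithmic factors,
$$N+\max_{i\ge2}\frac{\log i\,\log(i/\delta)}{\Delta_{(i)}^2},$$
where $\Delta_{(i)}$ is the gap of the $i$-th best joint action. For every instance, this is the minimax cost over the instances whose gaps are at least as large. It is attained by JT Refine-and-Test (JT-RT), which needs no knowledge of the means. At any width $w$, JT-RT takes time polynomial in $N$ and $K^{w+1}$ per round. For factors of bounded arity, its leading term is within $\mathrm{poly}(K,w)\log^2N$ of the lower bound on every instance. The proofs rest on a decomposition of each competing action into logarithmically many hypercubes of actions that are at least as good.

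## 1 INTRODUCTION

In a factored MAMAB, $N$ agents act together, and the mean reward of a joint action is a sum of factors that each involve a few agents (Amin et al., 2011; Bargiacchi et al., 2018). Work on this model usually assumes *semi-bandit feedback*, in which every factor reports its own reward. Often, however, the factorization is a modelling assumption and the only measurement is the outcome of the whole team. The learner must then infer which agents deserve the credit, a central difficulty of cooperative learning (Sunehag et al., 2018).

Fixed-confidence BAI asks for the best joint action, with error probability at most $\delta$, in as few rounds as possible. As $\delta\to0$, its cost is governed by a *characteristic time* $T^\star_\theta$, the value of a game between sampling allocations and competing actions. Under semi-bandit feedback, Anonymous (2026) recently expressed this game on a junction tree and obtained an asymptotically optimal algorithm that never enumerates the $K^N$ actions.

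That construction uses two facts: an allocation matters only through its factor marginals, and the variance of an estimated gap is a sum of local terms. Both fail for the team reward. The information in an allocation depends on correlations between distant agents, and the variance is a dense quadratic form. Maximizing a general positive semidefinite form over joint actions contains Max-Cut, even when the factor graph has no edges. Linear-bandit algorithms apply, but those with instance-optimal guarantees enumerate the actions.

We restore locality by changing coordinates. Max-sum message passing gives a default choice at every bag, and we describe an action by its departures from the defaults, called *sidetracks*. Sidetracks at the same depth can be switched on and off independently, and all the resulting actions are at least as good as the original one. Every good allocation must handle this entire hypercube, and on a hypercube the cross terms of a quadratic form average to zero. Conversely, randomization can remove these cross terms from the information matrix. On a tree of logarithmic height, the two steps lose a factor $O(\log^2N)$.

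**Contributions.**

1. **A JT program for the team reward.** We give an efficiently solvable convex program that certifies $T^\star_\theta$, and produces an allocation, within a factor $\mathrm{poly}(K,w)\log^2N$ for bounded arity (Thm. 8).
2. **A closed form for the sample complexity.** For fixed $K$ and $w$, $T^\star_\theta$ equals $\max_i\log i/\Delta_{(i)}^2$ up to logarithmic factors (Thms. 3 and 9). Thus bounded width replaces $i$ by $\log i$ in the classical complexity $\max_i i/\Delta_{(i)}^2$ of Audibert et al. (2010). We also characterize the cost at every confidence level $\delta\le1/10$ (Cor. 12).
3. **A nearly instance-optimal algorithm.** JT-RT attains these guarantees without knowing the instance (Thm. 11). For fixed $K$ and arity, its leading term loses only a polylogarithmic factor throughout the range $w=O(\log N)$ in which junction trees have polynomial size.

## 2 RELATED WORK

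**Factored multi-agent bandits.** Amin et al. (2011) introduced the team-reward model at bounded treewidth and proved worst-case regret bounds. Vannella et al. (2023) derived the semi-bandit characteristic time. Anonymous (2026), our starting point, computes it by gap-augmented message passing, a device we reuse in Prop. 7. For additive rewards, which have width zero, Xu et al. (2026) obtain the rate $K/\Delta_{\min}^2$ up to logarithms. Our additive term $N$ arises because we place no bound on the means.

**Linear and combinatorial BAI.** Our model is a linear bandit, for which lower bounds and nearly matching algorithms are known (Soare et al., 2014; Fiez et al., 2019; Degenne et al., 2020). Katz-Samuels et al. (2020) attain $T^\star_\theta\log(1/\delta)$ plus a Gaussian-width term, up to logarithms, by enumerating the actions. Their efficient variant measures single coordinates and multiplies the width term by $\log(1/\delta)$. They ask whether this loss is necessary. In our model, Thm. 11 obtains the additive form in polynomial time.

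Chen et al. (2017) and Jourdan et al. (2021) treat large action sets with coordinate-level observations. Polynomial-time methods for summed rewards (Kuroki et al., 2020; Du et al., 2021) have guarantees that can exceed the instance lower bound by a polynomial in the dimension. Maiti et al. (2026) study worst-case $\varepsilon$-optimal identification on structured action sets. We know of no earlier polynomial-time algorithm within a polylogarithmic factor of $T^\star_\theta$ on all team-reward instances, even for chains.

**Graphical inference and experimental design.** Sidetracks come from the $k$-shortest-paths algorithm of Eppstein (1998). Sharing a variance budget among the levels of a balanced tree is familiar from private counting (Dwork et al., 2010). We use the sign rounding of Nesterov (1998), regularized gaps as in Katz-Samuels et al. (2020), and a separate verification step as in Karnin (2016). The lower bounds adapt moment matching (Cai and Low, 2011) and an averaging argument from adaptive sensing (Arias-Castro et al., 2013). The new ingredient is the use of sidetrack hypercubes to localize the allocation problem.

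## 3 PROBLEM SETTING

**Factored reward model.** Let $N,K\ge2$ and $\mathcal A=\{0,\dots,K-1\}^N$. The known scopes $\mathcal S_1,\dots,\mathcal S_\rho\subseteq[N]$ cover $[N]$ and have size at most $r$. An instance is a function $\theta(a)=\sum_e\theta_e(a_{\mathcal S_e})$ with arbitrary real tables.

A *monomial* is a pair $(S,x)$, where $S\ne\varnothing$ lies in some scope and $x\in\{1,\dots,K-1\}^S$. Let $\mathcal M$ be the set of monomials, $d=|\mathcal M|$, and $\psi_{S,x}(a)=\mathbf 1\{a_S=x\}$. The constant function and the $\psi_{S,x}$ form a basis of the factored functions. We therefore write $\theta(a)=\theta_\varnothing+\langle\theta,\psi(a)\rangle$. For an estimate $\vartheta\in\mathbb R^d$, we write $\vartheta(a)=\langle\vartheta,\psi(a)\rangle$.

**Sequential decision process.** In round $t$, the learner plays $a_t$ and observes the single number $\theta(a_t)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. Any other known variance is handled by rescaling.

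**Best-Arm Identification.** The maximizer $a^\star$ of $\theta$ is assumed unique. Let $\Delta(a)=\theta(a^\star)-\theta(a)$, and sort the $K^N$ gaps as $0=\Delta_{(1)}<\Delta_{(2)}\le\Delta_{(3)}\le\cdots$, with $\Delta_{\min}=\Delta_{(2)}$.

**Definition 1.** An algorithm is $\delta$-PAC if, on every instance with a unique maximizer, its stopping time $\tau$ is almost surely finite and it returns that maximizer with probability at least $1-\delta$.

## 4 SAMPLE-COMPLEXITY LOWER BOUND

**Notations.** Write $\|v\|_X^2=v^\top Xv$. An *allocation* is a distribution $p$ on $\mathcal A$ for which $\Sigma_p=\mathrm{Cov}_p(\psi)$ is invertible. With $G\sim\mathcal N(0,\Sigma_p^{-1})$, define
$$T_\theta(p)=\max_{a\ne a^\star}\frac{\|\psi(a^\star)-\psi(a)\|^2_{\Sigma_p^{-1}}}{\Delta(a)^2},\qquad W_\theta(p)=\Big(\mathbb E\max_{a\ne a^\star}\frac{|\langle G,\psi(a^\star)-\psi(a)\rangle|}{\Delta(a)}\Big)^2.$$
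Let $T^\star_\theta$ and $W^\star_\theta$ be their infima over $p$. Moving the maximum outside the expectation shows that $W^\star_\theta\ge\frac2\pi T^\star_\theta$. In the notation of Katz-Samuels et al. (2020), $T^\star_\theta=\rho^*$, and $W^\star_\theta$ is of order $\gamma^*+\rho^*$.

**Theorem 2** (Fiez et al., 2019). *Every $\delta$-PAC algorithm satisfies $\mathbb E_\theta[\tau]\ge T^\star_\theta\ln(1/(2.4\delta))$.*

To obtain explicit bounds, define
$$\mathcal R_q(\theta)=\max_{i\ge2}\frac{(\log_2i)^q}{\Delta_{(i)}^2},\qquad \mathfrak n(\theta,\delta)=N+\mathcal R_1(\theta)\ln(1/\delta)+\mathcal R_2(\theta).$$
Up to constants, $\mathfrak n$ is the expression in the abstract. Write $\theta'\succeq\theta$ if $\theta'(a^\star)-\theta'(a)\ge\Delta(a)$ for all $a$. Such an instance has the same best action as $\theta$, and each of its gaps is at least as large.

**Theorem 3** (Rank lower bound). *On every factor graph and for every $\theta$,*
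$$T^\star_\theta\ge\max\Big\{\frac{\mathcal R_1(\theta)}{\log_2(NK)},\ \frac1{\Delta_{\min}^2}\Big\}.$$
*Moreover, there is a universal $c>0$ such that every $\delta$-PAC algorithm with $\delta\le1/10$ satisfies*
$$\sup_{\theta'\succeq\theta}\mathbb E_{\theta'}[\tau]\ge\frac{c\,\mathfrak n(\theta,\delta)}{\log^6(NK)}.$$

The proof is in App. A. It assumes nothing about width or running time.

## 5 JUNCTION-TREE REPRESENTATION OF THE CHARACTERISTIC TIME

We treat the allocations first, then the competitors, and then combine them in one program.

**Junction-tree setup.** Fix an elimination order of the primal graph, with induced width $w$, and set
$$\kappa=\sum_{j=1}^r\binom{w+1}{j}(2K-2)^j\le\big(2K(w+1)\big)^r.$$
Also fix a rooted JT: a tree of bags in which every scope lies in some bag and the bags containing any given agent are connected. Let its levels be $1,\dots,L$, with the root at level 1. Let $B$ bound the number of assignments to a bag.

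A tree decomposition of width $w$ can be converted in polynomial time into one of width at most $3w+2$ and height $O(\log N)$ (Bodlaender and Hagerup, 1998). We may therefore take
$$L=O(\log N),\qquad B\le K^{3w+3}.$$
Contracting bags that introduce no new agent leaves at most $N$ bags. Put $M=NB$, so that $d\le M$. We call a computation *efficient* if its expected number of real arithmetic operations and Gaussian draws is polynomial in $N$ and $K^{w+1}$.

**Feasible allocations.** We replace the set of matrices $\Sigma_p$ by
$$\mathcal X=\{X\in\mathbb R^{d\times d}: X=X^\top,\ X\succeq I/2,\ X_{mm}=1\text{ for all }m\in\mathcal M\}.$$
Let $n_0=\kappa\lceil8\pi N\ln(2N)\rceil$.

**Proposition 4** (Representation of allocations). *(i) For every allocation $p$, some $X\in\mathcal X$ satisfies $X\succeq\Sigma_p$.*

*(ii) For every $X\in\mathcal X$ and every positive multiple $n$ of $n_0$, there is a list of $n$ actions whose empirical distribution $p$ satisfies $\Sigma_p\succeq X/(\pi\kappa^2)$. The list can be generated efficiently per action.*

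The proof is in App. B.1. It shows that a few team rewards suffice to measure any signed sum of the coefficients in a suitable class of monomials.

**Competing actions.** For a bag $C$, let $S_C$ be its intersection with its parent, with $S_C=\varnothing$ at the root. Let $U_C$ be the agents that occur in the subtree of $C$ but not in $S_C$. Let $\mathcal M_C$ be the monomials whose support meets $U_C$, and let $\psi_C$ be $\psi$ with the coordinates outside $\mathcal M_C$ set to zero. The vector $\psi_C$ depends only on the agents in $U_C\cup S_C$.

Given $\vartheta\in\mathbb R^d$, define two maps from the leaves upward.

- For an assignment $x$ to $C$, the *completion* $f_C(x)$ equals $x$ on $C$. On the subtree of each child $C'$, it equals $f_{C'}(\pi_{C'}(x_{S_{C'}}))$.
- For an assignment $z$ to $S_C$, the *default* $\pi_C(z)$ is an extension $x$ of $z$ to $C$ that maximizes $\langle\vartheta,\psi_C(f_C(x))\rangle$. Ties are broken by a fixed rule.

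Let $\hat a$ be the action that follows the defaults from the root. Define the *sidetracks* and their costs by
$$y_{C,x}=\psi_C\big(f_C(\pi_C(x_{S_C}))\big)-\psi_C\big(f_C(x)\big),\qquad g_{C,x}=\langle\vartheta,y_{C,x}\rangle\ge0.$$
There are at most $M$ sidetracks, and their entries lie in $\{0,\pm1\}$.

**Lemma 5** (Sidetrack hypercubes). *The sets $\mathcal M_C$ of the bags on any one level are disjoint. For every action $a$,*
$$\psi(\hat a)-\psi(a)=\sum_Cy_{C,a_C}.\tag{1}$$
*In particular, $\hat a$ maximizes $\vartheta$. Furthermore, for each level there are actions $a^{\mathcal I}$, indexed by the sets $\mathcal I$ of bags on that level, such that*
$$\psi(a^{\mathcal I})=\psi(a^\varnothing)-\sum_{C\in\mathcal I}y_{C,a_C},\qquad\vartheta(a^{\mathcal I})\ge\vartheta(a).\tag{2}$$

The proof is in App. B.2.

**The JT program.** For $\varepsilon>0$ and $q\in\{1,2\}$, put
$$D(a)=\varepsilon+\vartheta(\hat a)-\vartheta(a)=\varepsilon+\sum_Cg_{C,a_C},\qquad V_q(X,a)=\Big(\sum_C\|y_{C,a_C}\|_{X^{-1}}^q\Big)^{1/q},$$
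and consider
$$v_q=\min_{X\in\mathcal X}\ \max_{a\in\mathcal A}\ \frac{V_q(X,a)}{D(a)}.\tag{3}$$
Both $V_q^q$ and $D$ are sums of bag terms.

For a level $\ell$, partition $\mathcal M$ into the sets $\mathcal M_C$ of that level and one remainder block. Let $X^{[\ell]}$ keep only the corresponding diagonal blocks of $X$. Put $\overline X=L^{-1}\sum_\ell X^{[\ell]}$, which lies in $\mathcal X$ whenever $X$ does.

**Proposition 6** (Localization). *(i) For all $X\in\mathcal X$ and $a\in\mathcal A$,*
$$\|\psi(\hat a)-\psi(a)\|^2_{\overline X^{-1}}\le L\,V_2(X,a)^2.$$
*(ii) If $\Delta(a)\le\alpha D(a)$ for all $a$, then*
$$v_2\le2\alpha\sqrt{LT^\star_\theta},\qquad v_1\le\sqrt{2\pi}\,\alpha L\sqrt{W^\star_\theta}.$$

By (i), a solution of the local program controls the true variance. By (ii), the local program demands little more than the original problem does. The proof is in App. B.3.

**Proposition 7** (Computation). *For $q\in\{1,2\}$, one can efficiently compute $X_q\in\mathcal X$ and $t_q\le12v_q$ such that $V_q(X_q,a)\le t_qD(a)$ for every $a$.*

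The proof is in App. B.4. The operation count does not depend on $\vartheta$ or $\varepsilon$.

**Theorem 8** (Certified approximation). *Given $\theta$, one can efficiently compute an allocation $p$ and a number $\overline T$ such that*
$$T^\star_\theta\le T_\theta(p)\le\overline T\le2304\pi\,\kappa^2L^2\,T^\star_\theta.$$

**Closed form.** By (2), an action with $s$ nonzero sidetracks on one level has at least $2^s$ actions that are as good as it is. This bounds its variance in terms of its rank.

**Theorem 9** (Rank upper bound). *For every $\theta$ and a universal constant $C_0$,*
$$T^\star_\theta\le2\pi\kappa^2L^2B\,\mathcal R_1(\theta),\qquad W^\star_\theta\le C_0\kappa^2L^2B\,\mathcal R_2(\theta).$$

Both theorems are proved in App. B.5. The loss in Thm. 9 is exponential in $w$, whereas the loss in Thm. 8 is polynomial in $w$ for fixed arity. Sec. 7 shows that the exponential dependence in Thm. 9 cannot be removed.

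## 6 JUNCTION-TREE REFINE-AND-TEST

The useful sidetracks depend on the unknown means. JT-RT therefore alternates between estimating the means and rebuilding the sidetracks. It works in stages with doubling budgets, and each stage ends with a test on fresh data.

**Estimates.** The routine $\mathrm{Batch}(X,n)$ plays the list of Prop. 4(ii) and fits least squares with an intercept, using these $n$ rewards only. Conditionally on the past and on the list, its output is Gaussian with mean $\theta$ and covariance
$$(n\Sigma_p)^{-1}\preceq\frac{\pi\kappa^2}{n}X^{-1}.\tag{4}$$
Set $J=\lceil\log_2(4d)\rceil$ and $\Lambda=\ln(8M(J+2))$.

**Algorithm 1** (JT-RT). For stages $j=1,2,\dots$:

1. **Start.** Set $n=n_j=2^jn_0$ and $\zeta=\sqrt{2\pi\kappa^2\Lambda/n}$. Set $\vartheta\leftarrow\mathrm{Batch}(I,n)$ and $\varepsilon\leftarrow2^J\zeta$.
2. **Refine.** Repeat $J$ times: compute $X_1$ for $(\vartheta,\varepsilon)$ by Prop. 7, then set $\vartheta\leftarrow\mathrm{Batch}(X_1,n)$ and $\varepsilon\leftarrow\varepsilon/2$.
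3. **Test.** Compute $\hat a,D,X_1,X_2,t_2$ for the final $(\vartheta,\varepsilon)$. Set
$$\vartheta'\leftarrow\mathrm{Batch}\big(\tfrac12(X_1+\overline{X_2}),\,2Jn\big),\qquad\beta=t_2\sqrt{\frac{2\pi\kappa^2L\ln(2j^2/\delta)}{Jn}}.$$
4. **Stop.** If $\vartheta'(\hat a)-\vartheta'(a)>\beta D(a)$ for all $a\ne\hat a$, return $\hat a$.

**Refinement.** Call $\vartheta$ *$\varepsilon$-accurate* if
$$|\vartheta(a^\star)-\vartheta(a)-\Delta(a)|\le\tfrac14(\Delta(a)+\varepsilon)\quad\text{for all }a.$$
When the budget is large enough, each refinement turns an $\varepsilon$-accurate estimate into an $\varepsilon/2$-accurate one with high probability.

**Lemma 10** (A large stage stops). *Suppose that*
$$n_j\ge2\pi\cdot10^6\kappa^2L^2\Lambda W^\star_\theta\quad\text{and}\quad Jn_j\ge6\cdot10^4\kappa^2L^2T^\star_\theta\ln(2j^2/\delta).\tag{5}$$
*Then, conditionally on being reached, stage $j$ stops with probability at least $3/4$.*

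The proof is in App. C.1. The constants have not been optimized.

**Near-optimality.** The test is valid however poor the preceding estimates are. Together with Lemma 10, this gives the main guarantee.

**Theorem 11** (Sample complexity). *For $\delta\le1/2$, JT-RT is $\delta$-PAC. With $A=\kappa^2L^2T^\star_\theta$ and a universal constant $C_1$,*
$$\mathbb E_\theta[\tau]\le C_1\Big[A\ln\frac1\delta+A\ln\ln(e+A)+\big(\kappa^2L^2W^\star_\theta+\kappa N\big)\ln^2M\Big].$$

**Corollary 12** (Characterization at bounded width). *Fix $K$ and $w$. There are $c,C>0$, depending only on $K$ and $w$, such that for every $\theta$ and $\delta\le1/10$,*
$$\frac{c\,\mathfrak n(\theta,\delta)}{\log^6N}\le\inf_{\delta\text{-PAC}}\ \sup_{\theta'\succeq\theta}\mathbb E_{\theta'}[\tau]\le C\log^6N\,\Big(\mathfrak n(\theta,\delta)+\mathcal R_1(\theta)\ln\ln\big(e+\mathcal R_1(\theta)\big)\Big).$$
*JT-RT attains the upper bound for all $\theta$ simultaneously.*

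The proofs are in App. C.2. An iterated logarithm is already needed to adapt to an unknown gap between two arms (Jamieson et al., 2014).

**Computational cost.** A stage solves $J+2$ programs of the form (3) and performs $J+2$ least-squares fits. The stopping rule requires the maximum of the factored function $\vartheta'-\beta\vartheta$ over $a\ne\hat a$. This takes $N$ max-sum passes, where pass $u$ forbids $a_u=\hat a_u$. Hence the work per round is efficient.

## 7 EXAMPLES

**Instances with the same minimum gap.** Take $K=2$ and $P\ge N\Delta$. Each instance below has width at most one and $\Delta_{\min}=\Delta$.

| Instance | $-\theta(a)$ | $\Delta^2\mathcal R_1$ | $\Delta^2\mathcal R_2$ |
|---|---|---|---|
| Independent agents | $\Delta\sum_ua_u$ | $\log_2(N+1)$ | $\log_2^2(N+1)$ |
| Rigid chain | $\Delta a_1+P\sum_u\mathbf 1\{a_u\ne a_{u+1}\}$ | $1$ | $1$ |
| Star | $\Delta a_1+P(1-a_1)\sum_{u>1}a_u$ | $\Theta(N)$ | $\Theta(N^2)$ |

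On the rigid chain, the uniform allocation has $T_\theta(p)\ge4N/\Delta^2$. Indeed, the parity basis is orthonormal under this allocation, and the two best actions differ by 2 in each of $N$ parities. Uniform sampling therefore loses a factor of order $N$, up to logarithms.

**The cost of hiding the factor rewards.** Suppose the team reward is a sum of $\rho$ independent unit-variance factor rewards, so that its variance is $\rho$. Let $k(a)$ count the factors on which $a$ and $a^\star$ differ. For fixed $K$ and $w$, the semi-bandit characteristic time has order $\max_{a\ne a^\star}k(a)/\Delta(a)^2$ (Anonymous, 2026, Lemma 11). By Thms. 3 and 9, hiding the factor rewards changes this to $\rho\,\mathcal R_1(\theta)$, up to logarithms. The loss is about $N$ for independent agents and at most polylogarithmic for the rigid chain.

**Width affects the statistical complexity.** For $k\ge2$, take one binary agent for each nonzero $u\in\mathbb F_2^k$. For each $u$ of weight at least two, let $i$ be its last nonzero coordinate, and charge a penalty $N$ unless $a_u=a_{u+e_i}+a_{e_i}$ modulo 2. Add the rewards $-2^{1-k}a_u$. Deleting $e_1,\dots,e_k$ from the primal graph leaves a forest, so there is an order with $w\le k+1$.

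The unpenalized actions are $a^v=(\langle v,u\rangle)_u$ for $v\in\mathbb F_2^k$. All but $a^0$ have gap 1, so $\mathcal R_1=k$. Set $a_0=0$ and consider the factored functions
$$h_v(a)=2^{-k}\sum_{u\in\mathbb F_2^k}(-1)^{a_u+\langle v,u\rangle}.$$
For $v\ne0$ we have $h_v(a^v)-h_v(a^0)=1$. Parseval's identity gives $\sum_vh_v(a)^2=1$ for every $a$. Hence, for any $p$, some $v\ne0$ has $\mathrm{Var}_p(h_v)\le1/(2^k-1)$. Inequality (6) in App. A then gives $T^\star_\theta\ge2^k-1$. Thus $T^\star_\theta/\mathcal R_1$ can be exponential in the width.

## 8 CONCLUSION

Junction trees support nearly optimal identification even when no local reward is observed. At bounded width, the sorted gaps determine the sample complexity up to logarithms, and one efficient algorithm attains it. Unlike the semi-bandit result of Anonymous (2026), ours does not give the exact leading constant. It remains open whether an efficient algorithm with polynomial lower-order terms can avoid the factor $L^2$ or the dependence on $K$.

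## REFERENCES

K. Amin, M. Kearns, and U. Syed. Graphical models for bandit problems. *UAI*, 2011.

Anonymous. Best-arm identification in factored multi-agent bandits via junction trees. Submitted to ICLR 2027, 2026.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

E. Bargiacchi, T. Verstraeten, D. Roijers, A. Nowé, and H. van Hasselt. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. *ICML*, 2018.

H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 1998.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

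L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

R. Degenne, P. Ménard, X. Shang, and M. Valko. Gamification of pure exploration for linear bandits. *ICML*, 2020.

Y. Du, Y. Kuroki, and W. Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

D. Eppstein. Finding the $k$ shortest paths. *SIAM Journal on Computing*, 1998.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

M. Jourdan, M. Mutný, J. Kirschner, and A. Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. *ALT*, 2021.

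Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

Y. Kuroki, L. Xu, A. Miyauchi, J. Honda, and M. Sugiyama. Polynomial-time algorithms for multiple-arm identification with full-bandit feedback. *Neural Computation*, 2020.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

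P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

F. Vannella, A. Proutiere, and J. Jeong. Best arm identification in multi-agent multi-armed bandits. *ICML*, 2023.

L. Xu, J. Nguyen, and W. Chang. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120, 2026.

## APPENDIX

## A LOWER BOUND PROOFS

We prove Thm. 3. Every function of one agent is factored, because the scopes cover $[N]$. For any factored $h$, Cauchy–Schwarz gives
$$(h(a)-h(a^\star))^2\le\mathrm{Var}_p(h)\,\|\psi(a)-\psi(a^\star)\|^2_{\Sigma_p^{-1}}.\tag{6}$$

**Step 1: shattering.** Fix $i\ge2$ and a set $\mathcal A_i$ of $i$ best actions. The $N(K-1)$ indicators $\mathbf 1\{a_u=x\}$ with $x\ne a^\star_u$ determine $a$, and all vanish at $a^\star$. Let $\chi_1,\dots,\chi_m$ be a largest family of these indicators that takes all $2^m$ patterns on $\mathcal A_i$. The Sauer–Shelah lemma (Sauer, 1972) gives $i\le\sum_{k\le m}\binom{N(K-1)}k\le(NK)^m$. Therefore
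$$m\ge\max\{1,\ \log_2i/\log_2(NK)\}.\tag{7}$$

**Step 2: the characteristic time.** Fix $p$. For uniform independent signs $\xi_k$, the function $h=\sum_k\xi_k\chi_k$ satisfies $\mathbb E_\xi\mathrm{Var}_p(h)=\sum_k\mathrm{Var}_p(\chi_k)\le m/4$. Fix signs with $\mathrm{Var}_p(h)\le m/4$.

The largest and smallest values of $h$ on $\mathcal A_i$ differ by $m$, and $h(a^\star)=0$. So some $a\in\mathcal A_i\setminus\{a^\star\}$ has $|h(a)|\ge m/2$. By (6), $T_\theta(p)\ge m/\Delta_{(i)}^2$. With (7), this proves the first claim. Thm. 2 then gives, for $\delta\le1/10$,
$$\mathbb E_\theta[\tau]\ge\frac{\mathcal R_1(\theta)\ln(1/\delta)}{2\log_2(NK)}.\tag{8}$$

**Step 3: reduction to testing.** Let $\bar n=\sup_{\theta'\succeq\theta}\mathbb E_{\theta'}[\tau]$, which we may assume finite, and let $n=\lfloor10\bar n\rfloor$. Let $\mathcal E$ be the event that the algorithm returns $a^\star$ within $n$ rounds. Markov's inequality gives
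$$\mathbb P_{\theta'}(\mathcal E)\ge0.8\quad\text{for all }\theta'\succeq\theta.\tag{9}$$
On the other hand,
$$\mathbb P_\lambda(\mathcal E)\le0.1\quad\text{whenever }\lambda(a)\ge\lambda(a^\star)\text{ for some }a\ne a^\star.\tag{10}$$
To see this, choose a maximizer $a'\ne a^\star$ of $\lambda$ and add a small positive multiple of $\sum_u\mathbf 1\{a_u=a'_u\}$. The perturbed instance has unique maximizer $a'$, so Def. 1 applies. The law of $n$ rounds is continuous in total variation in the instance, which gives (10).

**Step 4: the term $N$.** For each agent $u$, let $\varphi_u$ indicate one fixed label other than $a^\star_u$. Consider the instance $\theta-\sum_ux_u\varphi_u$. Put $\mu=\sqrt{2\ln(20N)}$.

Under $\mathbb Q_0$, draw $x\sim\mathcal N(s\mu\mathbf 1,s^2I)$. All coordinates are nonnegative with probability at least $0.95$, so (9) gives $\mathbb Q_0(\mathcal E)\ge0.76$.

Under $\mathbb Q_u$, change the mean of $x_u$ to $-s\mu$. For large $s$, we have $x_u\le-\max_a\Delta(a)$ with probability at least $0.9$. In that case, changing agent $u$ alone gives an action at least as good as $a^\star$. So (10) gives $\mathbb Q_u(\mathcal E)\le0.2$. By Pinsker's inequality, the KL divergence between the two transcript laws is at least $1/2$.

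Apply Gram–Schmidt to $\varphi(a_1),\dots,\varphi(a_n)$, obtaining $e_1,\dots,e_n$. Take $e_t=0$ when there is no new direction or the algorithm has stopped. Enlarge the transcript so that round $t$ reveals $\eta_t$ and $\langle x,e_t\rangle$. This can only increase the divergence.

The vector $e_t$ is determined by the past and the algorithm's randomness. Given these, the component of $x$ orthogonal to $e_1,\dots,e_{t-1}$ retains its prior law. The chain rule therefore gives divergence $2\mu^2\,\mathbb E_{\mathbb Q_0}\sum_te_{t,u}^2$. Summing over $u$ yields $N/2\le2\mu^2n$, that is,
$$n\ge\frac{N}{8\ln(20N)}.\tag{11}$$
In particular, $n\ge1$.

**Step 5: two priors with matching moments.** Return to $\chi_1,\dots,\chi_m$. Put $k=1+\lceil2\log_2(10m)\rceil$ and $\gamma=1/(4k^2)$. Take the nodes $s_j=(1-\cos(j\pi/k))/2\in[0,1]$ for $0\le j\le k$. Let $c_j$ be the value at $-\gamma$ of the $j$-th Lagrange polynomial of these nodes. Then $\sum_jc_jf(s_j)=f(-\gamma)$ for every polynomial $f$ of degree at most $k$.

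The $c_j$ alternate in sign, and the Chebyshev polynomial $\mathsf T_k$ satisfies $\mathsf T_k(1-2s_j)=(-1)^j$. Hence
$$\sum_j|c_j|=\mathsf T_k(1+2\gamma)\le\mathsf T_k(\cosh(1/k))=\cosh1<2.$$
Write $\sum_jc_j\delta_{s_j}=\nu_+-\nu_-$. Since $\sum_jc_j=1$, the mass $Z$ of $\nu_+$ is at most $3/2$. Define the probability measures
$$\nu_0=\nu_+/Z,\qquad\nu_1=(\delta_{-\gamma}+\nu_-)/Z.$$
They are supported in $[-1,1]$ and share their first $k$ moments. Moreover, $\nu_0$ is supported in $[0,1]$, and $\nu_1(\{-\gamma\})\ge2/3$.

The density of $\mathcal N(s,1)$ relative to $\mathcal N(0,1)$ is $\sum_js^jH_j/j!$, where the Hermite polynomials $H_j$ are orthogonal with $\mathbb EH_j^2=j!$. Cauchy–Schwarz gives
$$\mathrm{TV}\big(\nu_0*\mathcal N(0,1),\ \nu_1*\mathcal N(0,1)\big)\le\frac12\Big(\sum_{j>k}\frac4{j!}\Big)^{1/2}\le2^{(1-k)/2}\le\frac1{10m}.\tag{12}$$

**Step 6: the term $\mathcal R_2$.** Let $\mathbb M_0$ and $\mathbb M_1$ be the $n$-round laws for the instance $\theta-n^{-1/2}\sum_lx_l\chi_l$, with the $x_l$ drawn independently from $\nu_0$ and from $\nu_1$, respectively.

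Change the prior of one coordinate $x_l$ at a time. Given the other coordinates, the whole interaction can be simulated from $n$ independent samples of $\mathcal N(x_l/\sqrt n,1)$, using one sample whenever $\chi_l(a_t)=1$. Their sum divided by $\sqrt n$ is a sufficient statistic with law $\mathcal N(x_l,1)$. Thus (12) bounds the effect of each change, and $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le0.1$. By (9), $\mathbb M_0(\mathcal E)\ge0.8$, so $\mathbb M_1(\mathcal E)\ge0.7$.

Under $\nu_1^{\otimes m}$, at least $m/3$ coordinates equal $-\gamma$ with probability at least $1/2$, by Markov's inequality for the number of other coordinates. By shattering, some $a\in\mathcal A_i\setminus\{a^\star\}$ has $\chi_l(a)=1$ on exactly these coordinates. Its perturbed mean exceeds that of $a^\star$ by at least $m\gamma/(3\sqrt n)-\Delta_{(i)}$. If this quantity were nonnegative, (10) would give $\mathbb M_1(\mathcal E)\le0.6$, a contradiction. Therefore
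$$n>\frac{m^2}{144k^4\Delta_{(i)}^2}.$$
Since $m\le NK$, we have $k=O(\log(NK))$. Using (7) and maximizing over $i$ gives $n\ge c'\mathcal R_2(\theta)/\log^6(NK)$ for a universal $c'>0$. Together with (8), (11) and $\bar n\ge n/10$, this proves Thm. 3. ∎

## B PROOFS FOR THE JUNCTION-TREE REPRESENTATION

### B.1 Proof of Proposition 4

(i) The diagonal entries of $\Sigma_p$ are at most $1/4$. Raising them to 1 gives the required $X$.

(ii) **Patterns.** Let $G^+$ be the primal graph with the fill-in edges of the elimination order. The later neighbors $N^+(u)$ of each agent $u$ form a clique of size at most $w$. Greedy coloring in reverse order therefore colors $G^+$ properly with $w+1$ colors. The agents of a monomial receive distinct colors.

A *pattern* $P=(I,x)$ consists of a set $I$ of colors, with $1\le|I|\le r$, and a nonzero label $x_c$ for each $c\in I$. Each monomial has exactly one pattern. Let $\mathcal M_P$ be the monomials with pattern $P$. Note that $\sum_P2^{|I|}=\kappa$.

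Call the earliest eliminated agent of a monomial its *owner*. If $u$ owns a monomial of $\mathcal M_P$, its other agents are exactly the members of $N^+(u)$ with colors in $I$. Hence distinct monomials of $\mathcal M_P$ have distinct owners, and $|\mathcal M_P|\le N$.

**Measuring a signed sum.** Fix $\xi\in\{\pm1\}^{\mathcal M_P}$. There are signs $\sigma_u$ with $\prod_{u\in S}\sigma_u=\xi_m$ for every $m\in\mathcal M_P$ with support $S$. To find them, go through the agents in reverse elimination order and let each owner satisfy its one equation.

For $z\in\{\pm1\}^I$, define an action $a^z$. An agent $u$ of color $c\in I$ plays $x_c$ if $\sigma_u=z_c$. Every other agent plays 0. For every $h=h_\varnothing+\langle v,\psi\rangle$, we claim that
$$\sum_z\Big(\prod_{c\in I}z_c\Big)h(a^z)=\sum_{m\in\mathcal M_P}\xi_mv_m.\tag{13}$$
A monomial that uses a color outside $I$, or a different label, vanishes at every $a^z$. The constant, and any monomial that misses a color $c\in I$, do not depend on $z_c$ and cancel. A monomial in $\mathcal M_P$ equals 1 for exactly one $z$, for which $\prod_cz_c=\prod_{u\in S}\sigma_u=\xi_m$. This proves (13).

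Let $v_P$ be $v$ with the coordinates outside $\mathcal M_P$ set to zero. By (13) and Cauchy–Schwarz,
$$\sum_zh(a^z)^2\ge2^{-|I|}\langle\xi,v_P\rangle^2.\tag{14}$$

**Choosing the signs.** Let $X_P$ be the principal submatrix of $X$ on a nonempty $\mathcal M_P$. Let $\xi$ be the sign vector of a draw from $\mathcal N(0,X_P)$. Then
$$E:=\mathbb E\,\xi\xi^\top=\tfrac2\pi\arcsin[X_P]\succeq\tfrac2\pi X_P\succeq\tfrac1\pi I.$$
The arcsine acts entrywise, and the first inequality follows from its power series and the Schur product theorem.

We use the following matrix Chernoff bound (Tropp, 2012). If $k$ independent positive semidefinite matrices of order $s$ have mean $I$ and norm at most $R$, their sum dominates $kI/2$ except with probability at most $se^{-k/(8R)}$.

Apply it to $E^{-1/2}\xi\xi^\top E^{-1/2}$, with $s\le N$, $R=\pi N$ and $k=n/\kappa\ge8\pi N\ln(2N)$. With probability at least $1/2$, $k$ independent draws satisfy $\sum\xi\xi^\top\succeq(k/\pi)X_P$. Check this inequality and redraw until it holds.

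**The list.** Include the actions $a^z$ for every pattern and each of its $k$ sign vectors. This gives at most $k\kappa=n$ actions. Pad the list arbitrarily to length $n$. Take $h$ as above, with mean zero on the list. Then (14), Cauchy–Schwarz and the triangle inequality give
$$n\,v^\top\Sigma_pv\ge\frac k\pi\sum_P2^{-|I|}\|v_P\|_X^2\ge\frac{k}{\pi\kappa}\Big(\sum_P\|v_P\|_X\Big)^2\ge\frac{n}{\pi\kappa^2}\|v\|_X^2.\qquad∎$$

### B.2 Proof of Lemma 5

An agent of $U_C$ occurs only in bags of the subtree of $C$. The support of every monomial lies in some bag. So a monomial meeting $U_C$ is supported in $U_C\cup S_C$. For distinct bags $C,C'$ on one level, $U_{C'}$ is disjoint from $U_C\cup S_C$. Hence $\mathcal M_C\cap\mathcal M_{C'}=\varnothing$.

Let $a^{(\ell)}$ agree with $a$ on all bags of levels at most $\ell$ and follow the defaults below. Then $a^{(0)}=\hat a$ and $a^{(L)}=a$.

The actions $a^{(\ell-1)}$ and $a^{(\ell)}$ differ only on the sets $U_C$ of level $\ell$. On $U_C\cup S_C$, they equal $f_C(\pi_C(a_{S_C}))$ and $f_C(a_C)$, respectively. For a set $\mathcal I$ of level-$\ell$ bags, let $a^{\mathcal I}$ equal $a^{(\ell)}$ on $\bigcup_{C\in\mathcal I}U_C$ and $a^{(\ell-1)}$ elsewhere. Changing $U_C$ affects only the coordinates in $\mathcal M_C$, and changes them by $-y_{C,a_C}$. This proves the identity in (2).

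Taking $\mathcal I$ to be the whole level and summing over $\ell$ proves (1). Finally, $\vartheta(\hat a)-\vartheta(a^{\mathcal I})$ is the sum of $g_{C,a_C}$ over the bags in $\mathcal I$ and in the levels before $\ell$. All costs are nonnegative, so this is at most $\sum_Cg_{C,a_C}=\vartheta(\hat a)-\vartheta(a)$. ∎

### B.3 Proof of Proposition 6

Abbreviate $y_C=y_{C,a_C}$.

(i) For $v\in\mathbb R^d$, let $v_C$ be $v$ with the coordinates outside $\mathcal M_C$ set to zero. By the definition of $\overline X$, we have $\sum_C\|v_C\|_X^2\le L\|v\|^2_{\overline X}$. Using (1),
$$\langle v,\psi(\hat a)-\psi(a)\rangle=\sum_C\langle v_C,y_C\rangle\le\sum_C\|v_C\|_X\|y_C\|_{X^{-1}}\le\sqrt L\,\|v\|_{\overline X}\,V_2(X,a).$$
Maximizing over $\|v\|_{\overline X}\le1$ proves (i).

(ii) Fix an allocation $p$, an action $a$ and a level. Write $\|\cdot\|$ for $\|\cdot\|_{\Sigma_p^{-1}}$. In the next two displays, sums run over the bags of this level. By (2), every vertex of the hypercube satisfies $\Delta(a^{\mathcal I})\le\alpha D(a^{\mathcal I})\le\alpha D(a)$.

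For a uniformly random $\mathcal I$, the vector $\psi(a^{\mathcal I})$ is its mean plus $\frac12\sum_C\pm y_C$ with independent signs. Hence
$$\tfrac14\sum_C\|y_C\|^2\le\mathbb E\|\psi(a^{\mathcal I})-\psi(a^\star)\|^2\le T_\theta(p)\,\alpha^2D(a)^2.$$
Next let $G\sim\mathcal N(0,\Sigma_p^{-1})$. The largest and smallest values of $\langle G,\psi(a^{\mathcal I})-\psi(a^\star)\rangle$ differ by $\sum_C|\langle G,y_C\rangle|$. Taking expectations,
$$\sqrt{2/\pi}\sum_C\|y_C\|\le2\,\mathbb E\max_{\mathcal I}|\langle G,\psi(a^{\mathcal I})-\psi(a^\star)\rangle|\le2\alpha D(a)\sqrt{W_\theta(p)}.$$
Sum each inequality over the $L$ levels. The matrix $X$ of Prop. 4(i) satisfies $\|y\|_{X^{-1}}\le\|y\|$ and does not depend on $a$. Taking the infimum over $p$, separately for each $q$, proves (ii). ∎

### B.4 Proof of Proposition 7

**Rounding.** Call $\lambda$ a *scale* if $\lambda=2^i\max\{\varepsilon,g_{C,x}\}$ for some $(C,x)$ and some $0\le i\le\lceil\log_2(N+1)\rceil$. There are $O(M\log N)$ scales. Since $D(a)$ lies between its largest summand and $N+1$ times that summand, every $a$ has a scale with $D(a)\le\lambda\le2D(a)$. Define
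$$\mathcal A_\lambda=\Big\{a:\sum_C\lfloor Ng_{C,a_C}/\lambda\rfloor\le N\Big\},\qquad F(X)=\max_\lambda\max_{a\in\mathcal A_\lambda}\frac{V_q(X,a)}\lambda.$$
If $D(a)\le\lambda$, then $a\in\mathcal A_\lambda$. If $a\in\mathcal A_\lambda$, then $D(a)\le\varepsilon+2\lambda\le3\lambda$, because there are at most $N$ bags. Consequently,
$$V_q(X,a)\le2F(X)D(a)\ \text{ for all }a,\qquad\min_{\mathcal X}F\le3v_q.\tag{15}$$

**Evaluation.** For fixed $X$ and $\lambda$, we maximize the sum of bag terms $V_q^q$ under an additive integer budget $N$. Use max-sum messages indexed by the separator assignment and the budget spent in the subtree. Merge the children one at a time, as in Anonymous (2026). Each merge costs $O(N^2)$ per bag assignment, for a total of $O(N^3B)$. Backtracking gives a maximizing action, and hence a subgradient of $F$.

**Minimization.** For $y\ne0$, the function $\|y\|_{X^{-1}}^{-2}=\min\{v^\top Xv:\langle v,y\rangle=1\}$ is positive and concave in $X$. So $\|y\|_{X^{-1}}$ is convex, and therefore $V_q(\cdot,a)$ and $F$ are convex.

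On $\mathcal X$ we have $I/2\preceq X\preceq dI$, so $\max F\le\sqrt{2d}\min F$. Within the symmetric matrices of unit diagonal, $\mathcal X$ lies between the Frobenius balls of radii $1/2$ and $d$ around $I$. It has a separation oracle by Gaussian elimination. The ellipsoid method (Bubeck, 2015) thus finds $X_q$ with $F(X_q)\le2\min F$ in $O(d^4\log(2d))$ iterations. By (15), $t_q=2F(X_q)$ has the required properties. ∎

### B.5 Proofs of Theorems 8 and 9

In both proofs take $\vartheta=\theta$, so that $\hat a=a^\star$.

**Proof of Theorem 8.** Compute $\Delta_{\min}$ by $N$ constrained max-sum passes and set $\varepsilon=\Delta_{\min}$. Then $\Delta\le D$ everywhere, and $D(a)\le2\Delta(a)$ for $a\ne a^\star$. Props. 6(ii) and 7 give $t_2\le24\sqrt{LT^\star_\theta}$.

Let $p$ be given by Prop. 4(ii) for $\overline{X_2}$ and $n=n_0$. By Prop. 6(i),
$$\|\psi(a^\star)-\psi(a)\|^2_{\Sigma_p^{-1}}\le\pi\kappa^2L\,t_2^2D(a)^2\le4\pi\kappa^2L\,t_2^2\,\Delta(a)^2\qquad(a\ne a^\star).$$
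Take $\overline T=4\pi\kappa^2Lt_2^2$. ∎

**Proof of Theorem 9.** Let $\mathrm{rk}(a)=|\{a':\Delta(a')\le\Delta(a)\}|$, and let $s(a)$ count the nonzero vectors $y_{C,a_C}$. Nonzero sidetracks on one level have disjoint supports, so their subset sums are distinct. By (2), each level has at most $\log_2\mathrm{rk}(a)$ of them. Thus $s(a)\le L\log_2\mathrm{rk}(a)$.

Each monomial lies in at most one $\mathcal M_C$ per level. Hence the matrix $(2LB)^{-1}\sum_{C,x}y_{C,x}y_{C,x}^\top$ has diagonal entries at most $1/2$. Raise them to 1 to obtain $X\in\mathcal X$. By (1) and Cauchy–Schwarz, for every $v$,
$$\langle v,\psi(a^\star)-\psi(a)\rangle^2\le s(a)\sum_{C,x}\langle v,y_{C,x}\rangle^2\le2LB\,s(a)\|v\|_X^2.$$
With $\Gamma=2\pi\kappa^2L^2B$, Prop. 4(ii) therefore gives an allocation such that
$$\|\psi(a^\star)-\psi(a)\|^2_{\Sigma_p^{-1}}\le\Gamma\log_2\mathrm{rk}(a).$$
Since $\Delta(a)=\Delta_{(\mathrm{rk}(a))}$, we get $T_\theta(p)\le\Gamma\mathcal R_1$.

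For the $i$-th best action $a$, with $i\ge2$, put $Z_i=\langle G,\psi(a^\star)-\psi(a)\rangle/\Delta(a)$. Its variance is at most $\Gamma\mathcal R_2/\log_2\mathrm{rk}(a)\le\Gamma\mathcal R_2/\ln i$. Therefore
$$\mathbb P\big(\max_i|Z_i|>u\sqrt{\Gamma\mathcal R_2}\big)\le2\sum_{i\ge2}i^{-u^2/2}.$$
The right side is integrable over $u\ge2$, so $W_\theta(p)=O(\Gamma\mathcal R_2)$. ∎

## C PROOFS FOR JUNCTION-TREE REFINE-AND-TEST

### C.1 Proof of Lemma 10

**The good event.** In the first batch, monitor the estimation errors along the $d\le M$ coordinate vectors. In each later batch, monitor them along the sidetracks used to design that batch. These directions are fixed before the batch is played. A Gaussian union bound shows that, with probability at least $1-2M(J+2)e^{-\Lambda}=3/4$, every monitored error is at most $\sqrt{2\Lambda}$ conditional standard deviations. Work on this event.

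By (4), the first estimate has error at most $\zeta$ in each coordinate. By (4), (1) and Prop. 7, the output $\vartheta^+$ of any later batch, including the test batch, satisfies
$$|\langle\vartheta^+-\theta,\psi(\hat a)-\psi(a)\rangle|\le\zeta V_1(X_1,a)\le\zeta t_1D(a)\quad\text{for all }a.\tag{16}$$
Here $\hat a$, $D$, $X_1$ and $t_1$ are those used to design the batch. The first condition in (5) says that $\zeta L\sqrt{W^\star_\theta}\le10^{-3}$.

**Consequences of accuracy.** Suppose that $\vartheta$ is $\varepsilon$-accurate. Applying the definition at $\hat a$ gives $0\le\vartheta(\hat a)-\vartheta(a^\star)\le\varepsilon/4$. Hence, for all $a$,
$$\tfrac34(\Delta(a)+\varepsilon)\le D(a)\le\tfrac32(\Delta(a)+\varepsilon).\tag{17}$$
Prop. 6(ii) with $\alpha=4/3$, together with Prop. 7, now gives
$$t_2\le32\sqrt{LT^\star_\theta},\qquad\zeta t_1\le41\,\zeta L\sqrt{W^\star_\theta}\le\tfrac1{24}.\tag{18}$$

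**Induction.** The first estimate errs by at most $d\zeta\le2^J\zeta/4$ on every gap, so it is $2^J\zeta$-accurate. Suppose that $\vartheta$ is $\varepsilon$-accurate. Apply (16) at $a$ and at $a^\star$, and use (17) and (18). The next estimate errs on the gap of $a$ by at most
$$\frac{D(a)+D(a^\star)}{24}\le\frac{\Delta(a)+2\varepsilon}{16}\le\frac{\Delta(a)+\varepsilon/2}4.$$
It is therefore $\varepsilon/2$-accurate. After $J$ refinements, $\varepsilon=\zeta$ and $\vartheta$ is $\zeta$-accurate.

**The test.** Thm. 3 gives $W^\star_\theta\ge\frac2\pi\Delta_{\min}^{-2}$, so $\zeta\le\Delta_{\min}/4$. Accuracy then forces $\hat a=a^\star$, and (17) gives $D(a)\le2\Delta(a)$ for $a\ne a^\star$. By (16) and (18),
$$\vartheta'(\hat a)-\vartheta'(a)\ge\Delta(a)-D(a)/24>D(a)/3\qquad(a\ne\hat a).$$
Finally, (18) and the second condition in (5) give $\beta^2\le2048\pi/(6\cdot10^4)<1/9$. The stage stops. ∎

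### C.2 Proofs of Theorem 11 and Corollary 12

**Correctness.** Condition on everything that precedes the rewards of the test batch of stage $j$, and suppose that $\hat a\ne a^\star$. Then $\vartheta'(\hat a)-\vartheta'(a^\star)$ is Gaussian with negative mean. By (4), Prop. 6(i) and Prop. 7, its variance is at most
$$\frac{\pi\kappa^2L}{Jn}\,t_2^2D(a^\star)^2=\frac{\beta^2D(a^\star)^2}{2\ln(2j^2/\delta)}.$$
This bound holds whether or not $\vartheta$ is accurate. Stopping requires the Gaussian to exceed $\beta D(a^\star)$, which has probability at most $\delta/(2j^2)$. The sum over $j$ is less than $\delta$.

**Expected stopping time.** For $\delta\le1/2$, the ratio $2^j/\ln(2j^2/\delta)$ is nondecreasing in $j$. So (5) holds from some first stage $j^\star$ onward. Stage $j$ uses $(3J+1)n_j\le4Jn_j$ rounds. By Lemma 10,
$$\mathbb E_\theta[\tau]\le4J\Big(\sum_{j\le j^\star}n_j+\sum_{i\ge1}4^{-i}2^in_{j^\star}\Big)\le12Jn_{j^\star}.$$
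In particular, $\tau$ is almost surely finite. It remains to bound $Jn_{j^\star}$. Note that $J,\Lambda=O(\ln M)$. There are three cases.

- If $j^\star=1$, then $Jn_{j^\star}=O(\kappa N\ln^2M)$.
- If stage $j^\star-1$ violates the first condition in (5), then $Jn_{j^\star}=O(\kappa^2L^2W^\star_\theta\ln^2M)$.
- Otherwise, $x=Jn_{j^\star-1}$ satisfies $x<6\cdot10^4A\big(\ln(2/\delta)+2\ln\log_2x\big)$, because $j^\star-1\le\log_2x$. This implies $x=O\big(A\ln(1/\delta)+A\ln\ln(e+A)\big)$.

This proves Thm. 11. ∎

**Proof of Corollary 12.** The lower bound is Thm. 3. For the upper bound, $r\le w+1$, so $\kappa$ and $B$ are bounded in terms of $K$ and $w$. Both $L$ and $\ln M$ are then $O(\log N)$.

If $\theta'\succeq\theta$, every sorted gap of $\theta'$ is at least the corresponding gap of $\theta$. Hence $\mathcal R_q(\theta')\le\mathcal R_q(\theta)$. Thm. 9 gives $T^\star_{\theta'}=O(\mathcal R_1(\theta)\log^2N)$ and $W^\star_{\theta'}=O(\mathcal R_2(\theta)\log^2N)$. Substituting these bounds into Thm. 11 completes the proof. ∎
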